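# A short proof of an analytical lower bound for a quadratic facility location model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt and Singh gave a closed-form lower bound on the optimal value of a facility location model with a quadratic objective function and binary variables. Their proof converts an integer solution into a fractional solution of an auxiliary model, and then applies a fairness theorem to that model. We prove the same bound by summing the inequality $(u-t)^2\ge 0$ over the selected facilities. The proof uses no auxiliary model and no earlier result. It applies to every feasible instance, so the original assumption that the auxiliary model is also feasible can be dropped. The same calculation gives an exact formula for the gap between any feasible solution and the bound that we obtain.

*Keywords:* quadratic integer optimization, analytical bounds, facility location models, perspective cuts

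## 1. Introduction

We consider the following model of Schmitt and Singh [6], with the constraints labeled as in [5]:

$$
\begin{aligned}
z^*=\min_{x,y,u}\quad & \sum_{j\in J}C_j(1-u_j)^2 && && \text{(1a)}\\
\text{s.t.}\quad & u_j=\frac{1}{C_j}\sum_{i\in I}U_iP_{i,j}x_{i,j} && \forall j\in J && \text{(1b)}\\
& \sum_{i\in I}U_iP_{i,j}x_{i,j}\le C_j && \forall j\in J && \text{(1c)}\\
& \sum_{j\in J}y_j\le B && && \text{(1d)}\\
& \sum_{j\in J}x_{i,j}=1 && \forall i\in I && \text{(1e)}\\
& x_{i,j}\le y_j && \forall i\in I,\ j\in J && \text{(1f)}\\
& u_j\in[0,1] && \forall j\in J && \text{(1g)}\\
& y_j\in\{0,1\} && \forall j\in J && \text{(1h)}\\
& x_{i,j}\in\{0,1\} && \forall i\in I,\ j\in J. && \text{(1i)}
\end{aligned}
$$

The sets $I$ of users and $J$ of facilities are finite and non-empty. User $i$ has demand $U_i>0$, which is discounted by the factor $P_{i,j}\in(0,1)$ when it is served at facility $j$. Facility $j$ has capacity $C_j>0$, and the budget $B$ is an integer with $1\le B\le |J|$. The variables $y$ select at most $B$ facilities, the variables $x$ send each user to one of them, and $u_j$ records the resulting utilization of facility $j$. The problem is NP-hard [4], and large instances are expensive even to build in memory [5]. This makes a lower bound that can be read off the data useful.

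The purpose of this note is to give a short proof of such a bound, namely Theorem 1 of Schmitt and Singh [5]. Their proof splits the feasible region in two, according to the selected capacity. In the main case, it raises each discounting factor to the user's maximum, spreads the extra demand fractionally over the unused capacity, and checks that the result satisfies every constraint of an auxiliary model [5, Lemma 2]. It then uses a theorem on proportional fairness [6, Theorem 2] to show that an optimal solution of the auxiliary model utilizes all selected facilities equally [5, Lemma 1]. Evaluating this solution yields the bound. Our proof needs neither the construction nor the fairness theorem. It bounds the total load and the total selected capacity, and completes one square.

The ingredients of our argument are standard. We complete the square as in the textbook proof of the Cauchy–Schwarz inequality. Written with the indicator variable, our estimate is $u_j^2\ge 2tu_j-t^2y_j$, which is a perspective cut in the sense of Frangioni and Gentile [1]. For related inequalities in quadratic facility location, see, e.g., [2, 3]. Our main choice of $t$ is the common utilization computed in [5]. Singh [8] also studies regimes in which a continuous relaxation of this class of models has a closed-form solution. Our contribution is the observation that the cut can be applied directly to model (1), with the same $t$ at every facility. All comparisons and statement numbers refer to the preprint [5]; of its journal version [7], and of [8], we have seen only the abstracts.

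Section 2 contains the bound and its complete proof. Section 3, which that proof does not use, examines when the bound is attained. Section 4 concludes.

## 2. A Short Proof of the Lower Bound

Let $\bar P_i=\max_{j\in J}P_{i,j}$ for $i\in I$, and let $J_L$ be a set of $B$ facilities of largest capacity, with ties broken arbitrarily. The bound depends on three positive numbers:

$$
C=\sum_{j\in J}C_j,\qquad L=\sum_{j\in J_L}C_j,\qquad D=\sum_{i\in I}U_i\bar P_i .
$$

**Theorem 1.** *Assume that model (1) is feasible, and let*

$$
\underline z_1=C+\frac{D^2}{L}-2D,\qquad \underline z_2=C-D .
$$

*Then $z^*\ge\min\{\underline z_1,\underline z_2\}$. More precisely, $z^*\ge \underline z_1$ if $D\le L$, and $z^*\ge C-L>\underline z_2$ if $D>L$.*

*Proof.* Let $(x,y,u)$ be any feasible solution, and let $J_O=\{j\in J:y_j=1\}$. By (1b) and (1f), we have $u_j=0$ for $j\notin J_O$. Each user is assigned exactly once by (1e), and $|J_O|\le B$ by (1d). Hence

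$$
\sum_{j\in J_O}C_ju_j=\sum_{i\in I}U_i\sum_{j\in J}P_{i,j}x_{i,j}\le D
\qquad\text{and}\qquad
\sum_{j\in J_O}C_j\le L. \tag{2}
$$

Let $t\in[0,1]$. Using first $u_j^2\ge 2tu_j-t^2$, which is $(u_j-t)^2\ge0$, and then (2), we obtain

$$
\begin{aligned}
\sum_{j\in J}C_j(1-u_j)^2
&=C+\sum_{j\in J_O}C_j\,(u_j^2-2u_j) && \text{(3a)}\\
&\ge C-2(1-t)\sum_{j\in J_O}C_ju_j-t^2\sum_{j\in J_O}C_j && \text{(3b)}\\
&\ge C-2(1-t)D-t^2L. && \text{(3c)}
\end{aligned}
$$

If $D\le L$, take $t=D/L$; then (3c) equals $\underline z_1$. If $D>L$, take $t=1$; then (3c) equals $C-L>\underline z_2$. □

The inequality $z^*\ge\min\{\underline z_1,\underline z_2\}$ is the full conclusion of [5, Theorem 1]. That theorem additionally assumes feasibility of the auxiliary model, which arises from model (1) by replacing $P_{i,j}$ with $\bar P_i$ and relaxing (1i) to $x_{i,j}\in[0,1]$.

This additional assumption is equivalent to $D\le L$. Indeed, summing the capacity constraints of the auxiliary model over the selected facilities gives $D\le L$. Conversely, if $D\le L$, then selecting $J_L$ and setting $x_{i,j}=C_jy_j/L$ is feasible for that model. Since $\underline z_1-\underline z_2=D(D-L)/L$, the minimum always equals $\underline z_1$ under the hypotheses of [5]. Thus the single choice $t=D/L$ already proves the theorem as stated there.

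The choice $t=1$ covers the remaining feasible instances. It gives the elementary bound $C-L$, which is also mentioned in [5]. The discussion there describes $\underline z_2$ as an improvement on this bound, but for $D>L$ it is $C-L$ that is larger.

## 3. Tightness of the Lower Bound

In this section, we fix

$$
t=\min\{1,D/L\}\qquad\text{and}\qquad \hat z=C-2(1-t)D-t^2L .
$$

Thus $\hat z$ is the more precise bound of Theorem 1: it equals $\underline z_1$ if $D\le L$, and $C-L$ otherwise. Keeping the terms discarded in (3) gives the exact gap.

**Corollary 1.** *Let $(x,y,u)$ be a feasible solution of model (1) with objective function value $z$, and let $J_O=\{j\in J:y_j=1\}$. Then*

$$
z-\hat z=\sum_{j\in J_O}C_j(u_j-t)^2
+2(1-t)\sum_{i\in I}\sum_{j\in J}U_i(\bar P_i-P_{i,j})x_{i,j}
+t^2\Big(L-\sum_{j\in J_O}C_j\Big). \tag{4}
$$

*In particular, $z=\hat z$ if and only if the following three conditions hold:*

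*(i) every selected facility has utilization $t$;*

*(ii) if $D<L$, every user $i$ is assigned to a facility $j$ with $P_{i,j}=\bar P_i$;*

*(iii) the selected facilities have total capacity $L$.*

*Proof.* The first term of (4) is the difference between (3a) and (3b). By (1b) and (1e), the double sum in (4) equals $D-\sum_{j\in J_O}C_ju_j$. Hence the other two terms add up to the difference between (3b) and (3c). All three terms are non-negative. Since $t>0$, and $t<1$ exactly when $D<L$, they vanish precisely under conditions (i), (ii) and (iii), respectively. □

These conditions can be met simultaneously. Consequently, when there are at least two facilities, no valid bound that depends only on the capacities, $B$ and $D$ can exceed $\hat z$.

**Corollary 2.** *Let $|J|\ge2$, and fix positive capacities, an integer $1\le B\le|J|$, and a number $D>0$. Then there is a feasible instance of model (1) with these parameters for which $z^*=\hat z$.*

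*Proof.* Take $I=J_L$, and for $i\in I$ set

$$
U_i=\frac{2DC_i}{L},\qquad P_{i,i}=\frac{tL}{2D},\qquad P_{i,j}=\frac12\quad\text{for } j\ne i .
$$

Since $0<tL\le D$ and $|J|\ge2$, all discounting factors lie in $(0,1/2]$ and $\bar P_i=1/2$. Thus $\sum_{i\in I}U_i\bar P_i=D$. Select the facilities in $J_L$, and assign user $i$ to facility $i$. Every selected facility then has utilization $t\le1$, so the solution is feasible and satisfies conditions (i) and (iii) of Corollary 1. If $D<L$, then $P_{i,i}=1/2$, so condition (ii) holds as well. The solution therefore has value $\hat z$, and it is optimal by Theorem 1. □

## 4. Conclusions

For every feasible instance of model (1), the bound of Schmitt and Singh follows from the two estimates in (2) and the non-negativity of a square. Identity (4) splits the remaining gap into three parts: deviation from the target utilization, assignment of users to less preferred facilities, and selection of smaller facilities. By Corollary 2, a stronger bound for instances with at least two facilities must use more information about the users than the single number $D$.

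## References

[1] Frangioni, A., Gentile, C., 2006. Perspective cuts for a class of convex 0–1 mixed integer programs. Mathematical Programming 106, 225–236. doi:10.1007/s10107-005-0594-3.

[2] Günlük, O., Lee, J., Weismantel, R., 2007. MINLP strengthening for separable convex quadratic transportation-cost UFL. IBM Research Report RC24213.

[3] Günlük, O., Linderoth, J., 2009. Perspective reformulation and applications. IBM Research Report RC24858.

[4] Schmidt, M., Singh, B., 2025. The balanced facility location problem: Complexity and heuristics. INFORMS Journal on Computing. doi:10.1287/ijoc.2024.0693.

[5] Schmitt, C., Singh, B., 2024a. An analytical lower bound for a class of minimizing quadratic integer optimization problems. Preprint, Optimization Online, November 2024.

[6] Schmitt, C., Singh, B., 2024b. Quadratic optimization models for balancing preferential access and fairness: Formulations and optimality conditions. INFORMS Journal on Computing 36, 1150–1167. doi:10.1287/ijoc.2022.0308.

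[7] Schmitt-Engel, C., Singh, B., 2026. An analytical lower bound for a class of minimizing quadratic integer optimization problems. Discrete Applied Mathematics 380, 672–683. doi:10.1016/j.dam.2025.10.040.

[8] Singh, B., 2025. Supermodularity, curvature, and convex relaxations in a class of quadratic binary optimization problems. Preprint, Optimization Online, November 2025.
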